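\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\def\q{\boldsymbol{q}}
\def\v{\boldsymbol{v}}
\def\V{\boldsymbol{V}}
\def\u{\boldsymbol{u}}
\def\x{\boldsymbol{x}}
\def\y{\boldsymbol{y}}
\def\k{\boldsymbol{k}}
\def\1{\boldsymbol{1}}
\def\bP{\boldsymbol{P}}
\def\bA{\boldsymbol{A}}
\def\bS{\boldsymbol{S}}
\def\bxi{\boldsymbol{\xi}}
\def\E{\mathcal{E}}

\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}

\title{\Large The global $L^1$-cost of transfers in circular restricted three-body problems with vanishing mass ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, the global infimum of the $L^1$-norm of the control for transfers in the circular restricted three-body problem (CRTBP) is determined in the limit where the mass ratio $\mu$ tends to zero. With the Earth--Moon distance as unit, the Earth has a fixed positive radius at most $1/6$, and the spacecraft starts in the plane of the primaries on a direct ellipse that clears the Earth and has semi-major axis at most $3/10$. Two targets are treated. The first is a state on another such ellipse, with any fixed bound on the thrust. The second is a grazing circular orbit around the Moon, with unbounded thrust and a fixed limiting lunar escape speed. In both cases the infimum converges to an explicit quadrature, provided that the time allowed is large compared with $1/\mu$. This time may be infinite in the planar problem, and is at most a power of $1/\mu$ in the spatial problem. Between two distinct circular orbits the limit is strictly smaller than the two-body optimum, so that an arbitrarily light Moon improves on the Hohmann transfer by a definite amount. The gain comes from thrusting inside mean-motion resonances. The matching lower bounds come from Lipschitz first integrals, exact or approximate, built from KAM tori and from normal forms.
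\end{abstract}

\section{Introduction}

The fuel spent by a spacecraft is measured by the $L^1$-norm of its thrust acceleration, and the circular restricted three-body problem (CRTBP) is the basic model in which this norm is minimized for Earth--Moon missions. Extremals have been computed by shooting and continuation by Caillau {\it et al.} in Ref.~\cite{Caillau:12}. Sufficient conditions for their strong-local optimality are given by Chen {\it et al.} in Ref.~\cite{CCC} for fixed endpoints, and by Chen in Ref.~\cite{Chen} for a target submanifold, with an application to a transfer from the geosynchronous orbit to a lunar orbit. Further second-order conditions can be found in Refs.~\cite{ABM,AM}. These tests compare an extremal only with its neighbours. They do not tell how much fuel a transfer really requires.

In the two-body problem the answer is classical: the time-free optimum between coplanar direct circular orbits is the smaller of the Hohmann and bi-parabolic costs, see Ref.~\cite{Marec}. For the CRTBP, Sweetser derived in Ref.~\cite{Sweetser} a lower estimate for the Earth--Moon transfer from the Jacobi integral. Within the patched-conic model, Campagnola and Russell obtained in Ref.~\cite{CR} a quadrature for the cheapest sequence of $V_\infty$-leveraging maneuvers. Cheap transfers using chaos or resonances have been found numerically, see Refs.~\cite{BM,Kumar}. To our knowledge, matching upper and lower bounds over all trajectories have not been obtained for these transfers, even for a small mass ratio $\mu$.

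In this paper such bounds are established as $\mu\to0$ (cf. Theorem~\ref{TH:main}). The Earth has a fixed radius $R\in(0,1/6]$. The initial orbit is a direct ellipse in the plane of the primaries, with perigee above the surface and semi-major axis at most $3/10$. For a rendezvous on a second such ellipse, with any fixed thrust bound, the minimum cost tends to the number in Eq.~(\ref{EQ:D}). For a transfer to a grazing lunar orbit, with unbounded thrust and a fixed limiting lunar escape speed, it tends to the number in Eq.~(\ref{EQ:DM}). The time $t_f$ allowed has to satisfy $\mu t_f\to\infty$. It may be infinite in the planar problem, whereas in the spatial problem it is assumed to be at most a power of $1/\mu$. Between distinct circular orbits the limit lies strictly below the two-body optimum, and in the planar problem the time scale $1/\mu$ is shown to be sharp (cf. Corollary~\ref{CO:Hohmann}). From a low Earth orbit to the geosynchronous radius, the limit is $2.81$ km/s, against $3.93$ km/s for the Hohmann transfer.

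The gain does not require approaching the Moon. If the spacecraft thrusts near perigee while it is in a mean-motion resonance, the Moon cancels the change of energy and, in doing so, changes the angular momentum by a large amount. The same mechanism changes the eccentricity of natural satellites trapped in resonance, see Ref.~\cite{MD}. We show that it is available at every interior resonance. The resonant coefficients involved were expanded in the eccentricity by Viswanath in Ref.~\cite{Viswanath}, and a direct proof that they do not vanish identically is included here. The main difficulty is to show that nothing else can be gained, however long the Moon acts. For this purpose, the smooth interpolation of KAM tori due to P\"oschel~\cite{Poschel:82} is turned into a Lipschitz first integral that is constant across resonances. That Lipschitz first integrals obstruct chains of small total jump goes back to Easton~\cite{Easton}. Here they give the exact cost.

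The paper is organized as follows. The problems and their limit costs are defined in Sect.~\ref{SE:Def}. Transfers that approach these costs are constructed in Sect.~\ref{SE:Upper}. The first integrals are built in Sect.~\ref{SE:Integrals}, and are used in Sect.~\ref{SE:Lower} to prove the lower bounds and the main theorem. Numerical values are given in Sect.~\ref{SE:Numerical}.

\section{Definitions and notations}\label{SE:Def}

The primaries, called the Earth and the Moon, have masses $1-\mu$ and $\mu$. Their distance and their angular velocity are equal to one. We denote by $\1_X,\1_Y,\1_Z$ the unit vectors of the usual rotating frame.

\subsection{Dynamics}

Let $\q$ be the position of the spacecraft relative to the Earth, so that the Moon is at $\1_X$. Let $\v=\dot\q$, and let $\V=\v+\1_Z\times\q$ be the inertial velocity relative to the Earth. The state is $\x=(\q,\v)$, and
\begin{equation}\label{EQ:dyn}
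\begin{gathered}
\dot\q=\V-\1_Z\times\q,\qquad
\dot\V=-\1_Z\times\V-\frac{\q}{\|\q\|^3}+\mu\nabla W(\q)+\u,\\
W(\q)=\frac1{\|\q-\1_X\|}-\frac1{\|\q\|}-\q\cdot\1_X .
\end{gathered}
\end{equation}
A trajectory is {\it admissible} if $\u$ is bounded and measurable and
$$\|\u\|\le\tau,\qquad \|\q\|>R,\qquad \|\q-\1_X\|>R_2 .$$
Here $\tau\in(0,\infty]$ and $R\in(0,1/6]$ are fixed, and $R_2=R_2(\mu)>0$ tends to zero with $\mu$. The {\it cost} of a trajectory is $\int\|\u\|dt$. In the {\it planar} problem $\q$, $\v$ and $\u$ lie in the $XY$-plane. In the {\it spatial} problem they are unrestricted.

Let us define
$$E=\tfrac12\|\V\|^2-\frac1{\|\q\|},\quad h=\1_Z\cdot(\q\times\V),\quad J=E-h,\quad J_\mu=J-\mu W .$$
For $\u=0$, Eq.~(\ref{EQ:dyn}) is Hamiltonian in $(\q,\V)$, and the Hamiltonian is the Jacobi integral $J_\mu$. Let $U(r)=r^2+2/r$. This function is convex and has its minimum $3$ at $r=1$. With $r=\|\q\|$, there holds
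\begin{equation}\label{EQ:Jacobi}
\dot J_\mu=\v\cdot\u,\qquad \|\v\|^2\le 2J+U(r),
\end{equation}
with equality for planar states. Since $|h|\le r\|\V\|$, every state also satisfies
\begin{equation}\label{EQ:range}
h^2\le 2Er^2+2r,\qquad\text{or equivalently}\qquad (h/r-r)^2\le 2J+U(r).
\end{equation}

\begin{definition}
An orbit is a pair $o=(E,J)$ such that $E<0$ and $0<h\le\sqrt a$, where $h=E-J$ and $a=-1/(2E)$. We set
$$e=\sqrt{1-h^2/a},\quad r_p=a(1-e),\quad r_a=a(1+e),\quad v_p=h/r_p,\quad v_a=h/r_a,$$
and $M=\max\{|v_p-r_p|,|v_a-r_a|\}$. The orbit is inner if $r_a<1$ and outer if $r_p>1$.
\end{definition}

\noindent Every state with $E<0<h$ has an orbit. For a planar state, the quantities above are the usual elements of its osculating ellipse. For any orbit, Eq.~(\ref{EQ:range}) holds if and only if $r_p\le r\le r_a$. For an inner orbit, Eq.~(\ref{EQ:Jacobi}) gives $M=v_p-r_p>0$.

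\subsection{$L^1$-minimization problems}

Let $\x_0$ and $\x_1$ be fixed planar states whose orbits $o_0$ and $o_1$ satisfy $r_p>R$ and have semi-major axes $a_0,a_1\le3/10$. Let $t_f=t_f(\mu)\in(0,\infty]$. We minimize the cost over admissible trajectories that start at $\x_0$ and have finite duration at most $t_f$.

\begin{description}
\item[Problem I.] The final state is $\x_1$, and $\tau$ is arbitrary. The infimum is denoted by $\mathcal V^{\rm I}_\mu$.
\item[Problem II.] The final state is planar and lies, as in Ref.~\cite{Chen}, on
$$\mathcal M=\big\{\|\q-\1_X\|=r_m,\ \ \|\v\|=\sqrt{\mu/r_m},\ \ \v\cdot(\q-\1_X)=0\big\}.$$
Here $\tau=\infty$, $r_m>R_2$, $r_m/R_2\to1$, and the lunar escape speed $\sqrt{2\mu/R_2}$ tends to some $w\in(0,\infty)$. The infimum is denoted by $\mathcal V^{\rm II}_\mu$.
\end{description}

\begin{assumption}\label{AS:long}
$\mu t_f\to\infty$ as $\mu\to0$.
\end{assumption}
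\begin{assumption}\label{AS:short}
Either the problem is planar, or it is spatial and $t_f\le\mu^{-N}$ for a fixed positive integer $N$.
\end{assumption}

\noindent We set $d_\mu=0$ in the planar case and $d_\mu=\mu^{N+1}$ in the spatial case. Under Assumption~\ref{AS:short}, the integral of $d_\mu$ over any transfer is at most $\mu$.

\subsection{Limit costs}

For $0<r\le a$, let
$$p(a,r)=\sqrt{\frac2r-\frac1a},\qquad b(a,r)=\frac{1-r/a}{r\,p(a,r)\,\big(p(a,r)-r\big)} .$$
Thus $v_p=p(a,r_p)$, and $b(a,r_p)\,dr_p=dh/M$ along inner orbits with fixed $a$. For an inner orbit $o$ and $r\le r_p$, put $\sigma(o,r)=\int_r^{r_p}b(a,s)\,ds$. The limit cost of Problem~I will be
\begin{equation}\label{EQ:D}
D(o_0,o_1)=\min_r\Big\{\sigma(o_0,r)+|p(a_1,r)-p(a_0,r)|+\sigma(o_1,r)\Big\},
\end{equation}
where $r$ ranges from $R$ to the smaller of the two perigee radii.

Let $s_*=\sqrt2-1$. For $|s|<s_*$, the orbit of the state $(\1_X,s\1_Y)$ has $h=1+s$ and $2J+3=s^2$. Its apsidal radii are $1$ and $\varrho(s)=(1+s)^2/(2-(1+s)^2)$, and a direct calculation gives
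\begin{equation}\label{EQ:Gamma}
\varrho(s)-\frac{1+s}{\varrho(s)}=s\,\Gamma(s),\qquad \Gamma(s)=1+\frac{6+2s}{1-s-3s^2-s^3}.
\end{equation}
The function $\Gamma$ is the leveraging efficiency of Ref.~\cite{CR}. For $0\le s<s_*$, one has $\Gamma(s)\ge7$ and $0<\Gamma(-s)\le\Gamma(s)$. Let $a_M=(1+R)/2$, and define
$$\Theta(s)=\max\big\{s\Gamma(s),\sqrt{s^2+w^2}\big\},\qquad \Lambda(o,a')=\sigma(o,R)+p(a',R)-p(a,R),$$
where $a$ is the semi-major axis of $o$. The limit cost of Problem~II will be
\begin{equation}\label{EQ:DM}
D_M(o_0)=\Lambda(o_0,a_M)+\int_0^{s_*}\frac{s\,ds}{\Theta(s)}+\Big(1-\frac1{\sqrt2}\Big)w .
\end{equation}

\section{Upper bounds}\label{SE:Upper}

All states and trajectories in this section are planar.

\begin{definition}
Given two states $\x,\y$ with $\|\q\|>R$ and $\q\ne\1_X$, we denote by $c(\x,\y)$ the infimum of the numbers $c'$ with the following property: for some $C$ and all small $\mu$, an admissible trajectory of cost at most $c'$ and duration at most $C/\mu$ joins $\x$ to $\y$. The number $c(\x,\mathcal M)$ is defined in the same way.
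\end{definition}

\noindent The function $c$ satisfies the triangle inequality.

\begin{remark}\label{RE:correction}
Every curve $\q(\cdot)$ with Lipschitz derivative that avoids the primaries is a trajectory, its control being read from Eq.~(\ref{EQ:dyn}). Suppose that an end piece of fixed duration lies in a fixed compact set of states with $\|\q\|>R$ and $\q\neq\1_X$. The corresponding end state can then be displaced by any vector of small norm $\eta$, by adding to $\q(\cdot)$ a function of $C^2$-norm $O(\eta)$ supported in that piece. The control and the cost change by $O(\eta)$, uniformly for small $\mu\geq0$.
\end{remark}

\subsection{Keplerian maneuvers}

Let $\mathcal O$ be the set of orbits with $r_p>R$.

\begin{lemma}\label{LE:Kepler}
For states with orbits in $\mathcal O$, the following statements hold.
\begin{description}
\item $1)$ $c(\x,\y)$ depends only on the orbits of $\x$ and $\y$.
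\item $2)$ $c(o,o')\to0$ when $o$ and $o'$ tend to the same orbit of $\mathcal O$.
\item $3)$ If $o$ and $o'$ have a common apsidal radius $r$, then $c(o,o')\le|h-h'|/r$.
\end{description}
\end{lemma}
\begin{proof}
Let $c_0$ be the infimum of the cost for $\mu=0$, with free duration, $\sup\|\u\|<\tau$, and the single state constraint $\|\q\|>R$. A $C^1$ curve has zero area. Hence an arbitrarily small translation, cut off near the ends, makes any such trajectory avoid $\1_X$. For small $\mu$ the resulting curve is admissible, with its control changed by $-\mu\nabla W$. Thus $c\le c_0$.

Orbits with $e>0$ and $a^{-3/2}$ irrational are dense in $\mathcal O$. The states of such an orbit form a torus in which every free trajectory for $\mu=0$ is dense. If $\x$ and $\y$ have the same orbit, there are therefore free arcs of duration at least one with ends arbitrarily close to $\x$ and $\y$. Remark~\ref{RE:correction} gives $c_0(\x,\y)=0$, which proves 1). Applying the same remark to a free arc of unit duration now gives $c_0(\x,\y)=O(\|\x-\y\|)$, locally uniformly. Close orbits contain close states, so 2) follows.

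For 3), divide the tangential impulse $|h-h'|/r$ into $m$ equal parts. The intermediate orbits lie in a compact subset of $\mathcal O$. A burn of fixed admissible magnitude and duration $O(1/m)$ reproduces one part, followed by a coast of that duration, at the same cost and with an error $O(1/m^2)$ in the state. Hence $c_0(o,o')\le|h-h'|/r+O(1/m)$.
\end{proof}

\subsection{Thrusting in a resonance}

Identify the plane with $\mathbb C$. Let $\ell$ be the mean anomaly and $g$ the longitude of the perigee in the rotating frame. For $\mu=0$, a free motion is $\q(t)=z(\ell)\exp(i(g-t))$, where $g$ is the initial longitude, $\ell=a^{-3/2}t$, and
$$z=a\big(\cos\varphi-e+i\sqrt{1-e^2}\sin\varphi\big),\qquad \ell=\varphi-e\sin\varphi .$$
If $a^{-3/2}=k/j>1$ with $k,j$ coprime positive integers, this motion has period $T=2\pi j$. For $e<\min\{1,1/a-1\}$ we then set $\overline W(e,g)=\int_0^TW(\q(t))\,dt$.

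\begin{lemma}\label{LE:resonance}
For every such resonance, $\partial_g\overline W(e,\cdot)$ takes both signs for all $e$ outside a locally finite subset of $[0,\min\{1,1/a-1\})$.
\end{lemma}
\begin{proof}
The coefficient of $\exp(-ikg)$ in $\overline W$ is analytic in $e$, so it suffices to show that it is not identically zero. Since $k\ge2$, only the term
$$\frac1{|1-\q|}=\sum_{m,m'\ge0}\gamma_m\gamma_{m'}\q^m\bar\q^{m'},\qquad \gamma_m=4^{-m}\binom{2m}{m}>0,$$
contributes. As $kt=j\ell$, the coefficient is $T\sum_m\gamma_m\gamma_{m+k}I_m$, where $I_m$ is the mean over $\ell$ of $z^m\bar z^{m+k}\exp(ij\ell)$. Put $e=2\eta/(1+\eta^2)$ and $\zeta=\exp(i\varphi)$. Then
$$z=\frac{a\zeta(1-\eta/\zeta)^2}{1+\eta^2},\qquad \bar z=\frac{a(1-\eta\zeta)^2}{\zeta(1+\eta^2)},\qquad \frac{d\ell}{d\varphi}=\frac{(1-\eta\zeta)(1-\eta/\zeta)}{1+\eta^2},$$
and $\exp(ij\ell)=\zeta^j\exp(-je(\zeta-1/\zeta)/2)$. Thus $I_m$ is the coefficient of $\zeta^{k-j}$ in
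$$\frac{a^{2m+k}}{(1+\eta^2)^{2m+k+1}}\,(1-\eta/\zeta)^{2m+1}(1-\eta\zeta)^{2m+2k+1}\exp\Big(-\frac{j\eta(\zeta-1/\zeta)}{1+\eta^2}\Big).$$
The coefficient of $\eta^{k-j}$ in $I_m$ is therefore $a^{2m+k}$ times the coefficient of $y^{k-j}$ in $(1-y)^{2m+2k+1}\exp(-jy)$. It is nonzero, with sign $(-1)^{k-j}$ for every $m$. The sum over $m$ converges uniformly for small complex $\eta$, so its coefficient of $\eta^{k-j}$ is nonzero.
\end{proof}

\begin{proposition}\label{PR:slide}
If $o,o'\in\mathcal O$ are inner orbits with the same semi-major axis $a$, then
$$c(o,o')\le\Big|\int_h^{h'}\frac{dh}{M}\Big|=\Big|\int_{r_p}^{r_p'}b(a,s)\,ds\Big| .$$
\end{proposition}
\begin{proof}
By Lemma~\ref{LE:Kepler}, we may assume that $a^{-3/2}=k/j$ and that both eccentricities are positive. We may also skip arbitrarily short intervals around the finitely many exceptional eccentricities of Lemma~\ref{LE:resonance}. After a finite subdivision, it remains to treat a compact interval from $h$ to $h'$ on which $\overline W_g:=\partial_g\overline W(e,g_0)$ has the sign of $h'-h$, for one fixed $g_0$.

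Let $\chi(\ell)\ge0$ be a smooth $2\pi$-periodic function, concentrated near $\ell=0$, with $\int_0^T\chi\,dt=1$ along the resonant motions. Along these motions define
$$\kappa_E(h)=\int_0^T\chi\,\|\V\|\,dt,\qquad \kappa_J(h)=\int_0^T\chi\,\frac{\v\cdot\V}{\|\V\|}\,dt .$$
Then $\kappa_E>0$, and $\kappa_J\to M$ uniformly as $\chi$ concentrates. Fix $\chi$ such that $\kappa_J>0$.

Start from $\ell=0$, $g=g_0$, $E=-1/(2a)+\mu y$ and a given $h$. Apply the feedback $\u=\mu\lambda\chi(\ell)\V/\|\V\|$ until $\ell$ has increased by $2\pi k$. The parameters $y$ and $\lambda$ range in bounded sets. By smooth dependence on $\mu$, the increments over this cycle are
\begin{align*}
\delta h&=\mu\big(\overline W_g+\lambda(\kappa_E-\kappa_J)\big)+O(\mu^2),\\
\delta J&=\mu\lambda\kappa_J+O(\mu^2),\\
\delta g&=-2\pi j+\mu\big(G(h,\lambda)-T'y\big)+O(\mu^2),
\end{align*}
where $G$ is smooth and $T'=d(2\pi ka^{3/2})/dE\ne0$. The first line follows from $\dot h=\mu\,\partial_gW+(\V-\v)\cdot\u$. The second follows from Eq.~(\ref{EQ:Jacobi}), because $W$ returns to its initial value up to $O(\mu)$.

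Choose $\lambda(h)=-\overline W_g/\kappa_E$ and $y(h)=G(h,\lambda(h))/T'$. Then $\delta E=\delta h+\delta J$ and $\delta g+2\pi j$ are $O(\mu^2)$, while
$$\delta h=-\mu\lambda\kappa_J+O(\mu^2)$$
has the sign of $h'-h$. Thus the cycle ends within $O(\mu^2)$ of the curve
$$\ell=0,\qquad g=g_0,\qquad E=-1/(2a)+\mu y(h)$$
on which it started. By Remark~\ref{RE:correction}, it can be made to end on this curve at an extra cost $O(\mu^2)$. Its total cost is then
$$\mu|\lambda|+O(\mu^2)=|\delta h|/\kappa_J+O(\mu^2).$$
Since $|\lambda|$ is bounded away from zero, $O(1/\mu)$ cycles bring $h$ within $O(\mu)$ of $h'$, at the cost $|\int dh/\kappa_J|+O(\mu)$. The control is $O(\mu)$ and the motion stays within $O(\mu)$ of the resonant motions, so it is admissible. Its ends are within $O(\mu)$ of fixed states on $o$ and $o'$, and are corrected by Remark~\ref{RE:correction}. Letting $\chi$ concentrate proves the proposition.
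\end{proof}

\subsection{Lunar flybys and complete transfers}

Denote by $o(\v)$ the pair $(E,J)$ of the state $(\1_X,\v)$. It has $h=1+\v\cdot\1_Y$ and $2J+3=\|\v\|^2$. Every orbit with $r_p\le1\le r_a$ is of this form. If $\|\v\|<s_*$, then $E<0$ and $r_p\ge h^2/2>1/6$, so that $o(\v)\in\mathcal O$.

\begin{lemma}\label{LE:flyby}
In the setting of Problem II, let $\bxi:\mathbb R\to\mathbb R^2$ solve $\bxi''=-\bxi/\|\bxi\|^3+\hat\u$, with $\hat\u$ bounded and compactly supported. Assume that $\inf\|\bxi\|>2/w^2$, that $\bxi'(\pm\infty)=\v_\pm\ne0$, and that $o(\v_\pm)\in\mathcal O$. Then $c(o(\v_-),o(\v_+))\le\int\|\hat\u\|$.
\end{lemma}
\begin{proof}
Take $\q(t)=\1_X+\mu\bxi(t/\mu)$ for $|t|\le\eta$, with $\eta$ small. This curve is admissible for small $\mu$. The attraction of the Moon is matched exactly, and the other natural accelerations are bounded. Hence its control is $\mu^{-1}\hat\u(t/\mu)+O(1)$, and its cost is at most $\int\|\hat\u\|+O(\eta)$. As $\mu\to0$, its end states tend to $(\1_X\pm\eta\v_\pm,\v_\pm)$. Apply Remark~\ref{RE:correction}, and then let $\eta\to0$ using Lemma~\ref{LE:Kepler}.
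\end{proof}

\begin{proposition}\label{PR:upper}
Under Assumption~\ref{AS:long}, there holds
$$\limsup_{\mu\to0}\mathcal V_\mu^{\rm I}\le D(o_0,o_1),\qquad \limsup_{\mu\to0}\mathcal V_\mu^{\rm II}\le D_M(o_0).$$
\end{proposition}
\begin{proof}
It suffices to bound $c(\x_0,\x_1)$ and $c(\x_0,\mathcal M)$. For Problem~I, lower the perigee to a radius $r>R$ by Proposition~\ref{PR:slide}, change $a_0$ to $a_1$ by a perigee burn, and raise the perigee by Proposition~\ref{PR:slide}. Taking the infimum over $r$ gives Eq.~(\ref{EQ:D}). For Problem~II we proceed in four steps.

{\it Step 1.} Lower the perigee to a radius $r$ slightly above $R$, and raise the apogee to $1$ by a perigee burn. The cost is arbitrarily close to $\Lambda(o_0,a_M)$. The resulting orbit is $o(-s_1\1_Y)$, where $s_1=1-\sqrt{2r/(1+r)}>s_*$.

{\it Step 2.} By Lemma~\ref{LE:flyby} with $\hat\u=0$, the vector $\v$ can be turned through any small angle at no cost. Repeating this increases $h$ and $E$ at fixed $J$. The inequality $(h/R-R)^2>2J+U(R)$ is preserved because $h>R^2$, so the perigee stays above $R$. Since $s_1>s_*$, we can bring $E<0$ arbitrarily close to zero. An apogee burn of cost at most $\sqrt2/r_a$ then makes $r_p=1$. We thus reach $o(s\1_Y)$ for some $s\in(0,s_*)$ at an arbitrarily small cost.

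{\it Step 3.} For $0<s<s_*$, all orbits $o(\v)$ with $\|\v\|=s$ are joined at no cost by flybys. Denote this class by $[s]$. For $s'>s$ close to $s$, locally uniformly in $s$, we claim that
\begin{equation}\label{EQ:leverage}
c([s'],[s])\le\frac{s'^2-s^2}{2\Theta(s)} .
\end{equation}
Indeed, reducing the apogee speed of $o(s\1_Y)$ by a small $\eta$ gives an orbit of the class $[s']$, where $s'^2-s^2=2\eta s\Gamma(s)+\eta^2$ by Eqs.~(\ref{EQ:Jacobi}) and (\ref{EQ:Gamma}). The reverse burn costs $\eta\le(s'^2-s^2)/(2s\Gamma(s))$. Alternatively, apply Lemma~\ref{LE:flyby} to a short tangential burn at a pericentre slightly above $2/w^2$. Its cost is arbitrarily close to
$$\sqrt{s'^2+w^2}-\sqrt{s^2+w^2}\le\frac{s'^2-s^2}{2\sqrt{s^2+w^2}} .$$
This proves Eq.~(\ref{EQ:leverage}). By Riemann sums, an arbitrarily small $s$ is reached with $c\le\int_0^{s_*}s\,ds/\Theta(s)$.

{\it Step 4.} Use the construction of Lemma~\ref{LE:flyby} with an incoming hyperbola of asymptotic speed $s$ and pericentre $r_m/\mu$. From the pericentre, brake in a short time along the circle $\|\bxi\|=r_m/\mu$ to the speed $\sqrt{\mu/r_m}$. The hyperbolas converge as $\mu\to0$, so the proof of that lemma gives $c([s],\mathcal M)\le\sqrt{s^2+w^2}-w/\sqrt2$. Adding the four costs gives Eq.~(\ref{EQ:DM}).
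\end{proof}

\section{Lipschitz first integrals}\label{SE:Integrals}

Per unit of cost, a perigee burn, an apogee burn and the maneuver of Proposition~\ref{PR:slide} move the point $(E,J)$, up to sign, with the velocities
$$\bP=(v_p,\,v_p-r_p),\qquad \bA=(v_a,\,v_a-r_a),\qquad \bS=(0,M).$$
For any orbit $o$, let $\mathcal H(o)$ be the convex hull of $\pm\bP,\pm\bA,\pm\bS$. It depends continuously on $o$. In this section we show that, away from the orbit of the Moon, essentially no other velocity is available.

\begin{lemma}\label{LE:hexagon}
For every state with orbit $o$, planar or not, every $\u$, and every $\theta\in[0,1]$, there holds $(\theta\,\V\cdot\u,\ \v\cdot\u)\in\|\u\|\,\mathcal H(o)$.
\end{lemma}
\begin{proof}
For real $c_1,c_2$ and $r=\|\q\|\in[r_p,r_a]$, we have
$$\|c_1\V+c_2\v\|^2\le(c_1+c_2)^2(2E+2/r)-2(c_1+c_2)c_2h+c_2^2r^2 .$$
The right side is convex in $r$. At $r_p$ and $r_a$ it equals $((c_1,c_2)\cdot\bP)^2$ and $((c_1,c_2)\cdot\bA)^2$, respectively. Comparing support functions proves the case $\theta=1$. Taking $c_1=0$ gives $\|\v\|\le M$, which is the case $\theta=0$. The other cases follow by convexity.
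\end{proof}

Circular orbits satisfy $J=-1/(2a)-\sqrt a$. This function of $a$ increases to $-3/2$ on $(0,1]$ and decreases afterwards. For $J<-3/2$, let $E_c(J)$ be the energy of the inner circular orbit with that value of $J$, and put $E_c(J)=-1/2$ otherwise. Then $E\le E_c(J)$ on inner orbits, with equality exactly on the circular ones. On a circular inner orbit, $M\,(E_c'(J),1)=\bP$.

Given a set $K$ of orbits, denote by $\widehat K$ the set of states, planar or spatial according to the problem, whose orbit is in $K$.

\begin{proposition}\label{PR:integral}
Let $K$ be a compact set of orbits, each inner or outer, and let $\varepsilon>0$. For all small $\mu$ there is a continuous function $\E$ on $\widehat K$, with $|\E-E|\le\varepsilon$, that is Lipschitz along every trajectory in $\widehat K$ and satisfies, almost everywhere,
\begin{equation}\label{EQ:integral}
{\rm dist}\big((\dot\E,\dot J_\mu),\ \|\u\|\,\mathcal H(o)\big)\le\varepsilon\|\u\|+d_\mu ,
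\end{equation}
where $o$ is the current orbit.
\end{proposition}
\begin{proof}
The inner and outer parts of $K$ can be treated separately.

{\it Step 1: reduction.} Suppose that we have a $C^1$ function $\tilde E$ near $\widehat K$ and a Borel set $B\subset\mathbb R$ such that $\|\tilde E-E\|_{C^1}$ and the measure $|B|$ are at most $\varepsilon/2$, and such that the Poisson bracket satisfies
\begin{equation}\label{EQ:bracket}
|\{\tilde E,J_\mu\}|\le d_\mu\qquad\text{wherever }\tilde E\notin B .
\end{equation}
Put $\E=\psi(\tilde E)$ with $\psi(y)=y-|B\cap(-\infty,y)|$. Then $|\E-E|\le\varepsilon$, and almost everywhere
$$\dot\E=\theta\,\big(\{\tilde E,J_\mu\}+\partial_{\V}\tilde E\cdot\u\big),$$
where $\theta=0$ if $\tilde E\in B$ and $\theta=1$ otherwise. Since $\partial_{\V}E=\V$, Lemma~\ref{LE:hexagon} gives Eq.~(\ref{EQ:integral}).

Below, $n(E)=(-2E)^{3/2}$, and $\omega_{\k}=k_1n(E)-k_2$ for $\k\in\mathbb Z^2$. Energies are restricted to a compact interval of negative numbers whose interior contains those of $K$.

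{\it Step 2: the spatial case.} On an invariant neighbourhood of $\widehat K$ on which $W$ is smooth, the Hamiltonians $L=\sqrt a$ and $h$ generate commuting $2\pi$-periodic flows. Smooth functions have Fourier series $f=\sum f_{\k}$ for this torus action, with $\{f_{\k},J\}=i\omega_{\k}f_{\k}$. No coordinates are needed, so circular and equatorial motions are included. Let $W_Q$ be the sum of the modes of $W$ with $|\k|\le Q$. Its $C^r$-norms are bounded in $Q$, and $\|W-W_Q\|_{C^1}=O(Q^{-m})$ for every $m$.

Let $B'$ be the set of energies at which $|\omega_{\k}|\le Q^{-3}$ for some $0<|\k|\le(N+1)Q$. It is a union of $O(Q^2)$ intervals of length $O(Q^{-3})$. Average $J-\mu W_Q$ by Lie series, formally in $\mu$, up to order $N+1$. At each order, a mode $f_{\k}$ with $\k\ne0$ is treated with the generator $\vartheta(Q^3\omega_{\k})f_{\k}/(i\omega_{\k})$, where $\vartheta$ is smooth and even, vanishes near $0$, and equals $1$ outside $[-1,1]$. By induction, the generator of order $l$ is smooth, has only modes with $|\k|\le lQ$, and has $C^r$-norms bounded by powers of $Q$.

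On the open invariant set $\{E\notin B'\}$ the cutoffs equal one. There the transformed Hamiltonian is invariant under the torus up to order $N+1$, and so commutes with $E$ to that order. Transforming $E$ back and truncating, we obtain
$$\tilde E=E+\sum_{l=1}^{N+1}\mu^lE_l,\qquad \|E_l\|_{C^1}=O(Q^{m_0}),$$
for some $m_0=m_0(N)$, with
$$\{\tilde E,J-\mu W_Q\}=-\mu^{N+2}\{E_{N+1},W_Q\}\qquad\text{where }E\notin B'.$$
Take $Q=\mu^{-1/(m_0+4)}$. Then $\|\tilde E-E\|_{C^1}=O(Q^{-4})$, and $\{\tilde E,J_\mu\}=o(\mu^{N+1})$ where $E\notin B'$. Hence Eq.~(\ref{EQ:bracket}) holds when $B$ is the $Q^{-3}$-neighbourhood of $B'$, whose measure is $O(1/Q)$.

{\it Step 3: the planar case without circular orbits.} We use the following form of the KAM theorem, see Ref.~\cite{Poschel:82} and Sect.~2 of Ref.~\cite{Poschel:01}.

\begin{quote}
Let $H_0(I)+\mu H_1(I,\phi,\mu)$ be real analytic near $\overline{\mathcal D}\times\mathbb T^2\times\{0\}$, with $\mathcal D\subset\mathbb R^2$ open and bounded. Assume that the frequency map $\omega=\partial_IH_0$ is a diffeomorphism near $\overline{\mathcal D}$, and fix $\beta>0$. For small $\mu$ there is a $C^1$ embedding $\Psi_\mu$ of $\omega(\mathcal D)\times\mathbb T^2$ into the phase space, tending in $C^1$ to $(\omega,\phi)\mapsto(I(\omega),\phi)$ as $\mu\to0$, with the following property. The torus $\Psi_\mu(\{\omega\}\times\mathbb T^2)$ is invariant whenever $\omega$ is at distance at least $\beta$ from the boundary of $\omega(\mathcal D)$ and $|\k\cdot\omega|\ge\beta|\k|^{-2}$ for all $\k\ne0$.
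\end{quote}

\noindent Use the Delaunay variables $I=(L,h)$, $\phi=(\ell,g)$ near $\widehat K$. Following a classical device of Poincar\'e, apply the theorem to $\exp(J_\mu)$, which has the same invariant tori as $J_\mu$. The frequency map $(L,h)\mapsto\exp(J)\,(L^{-3},-1)$ is a diffeomorphism onto its image. Let $\omega(\x)$ be the first component of $\Psi_\mu^{-1}(\x)$, and define $\tilde E$ by $n(\tilde E)=-\omega_1/\omega_2$. Then $\tilde E\to E$ in $C^1$.

Let $C$ bound $1/|\omega_2|$. Let $B$ be the set of energies at which $|\omega_{\k}|<C\beta|\k|^{-2}$ for some $\k\ne0$. Its measure is $O(\beta)$. If $\beta$ is small and $\tilde E(\x)\notin B$ at a state $\x\in\widehat K$, then $\x$ lies on an invariant torus on which $\tilde E$ is constant. Thus Eq.~(\ref{EQ:bracket}) holds with $d_\mu=0$. It suffices to choose first $\beta$ and then $\mu$ small.

{\it Step 4: the planar case with circular orbits.} Let $K$ be inner, and put $Z=E_c(J)-E\ge0$. For a small $\delta>0$, let $\E'$ be given by Steps 1 and 3 on $K\cap\{Z\ge\delta/3\}$, with an accuracy much smaller than $\delta$. Put
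$$\E=\min\{\E',\,E_c(J_\mu)-\delta\}\ \text{ if }Z\ge\delta/3,\qquad \E=E_c(J_\mu)-\delta\ \text{ if }Z<\delta/2 .$$
The two definitions agree on the overlap. Where $\E=E_c(J_\mu)-\delta$, we have $Z\le2\delta$. The orbit is then close to a circular orbit of $K$, near which $E_c$ is smooth. Almost everywhere on this set,
$$(\dot\E,\dot J_\mu)=(\v\cdot\u)\,(E_c'(J_\mu),1),\qquad |\v\cdot\u|\le M\|\u\|.$$
As $M(E_c',1)=\bP$ on circular orbits, the assertions follow by continuity for small $\delta$. For outer orbits, use the outer circular branch, on which $M(E_c',1)=-\bP$, and take $Z=E-E_c(J)$ and $\max\{\E',E_c(J_\mu)+\delta\}$.
\end{proof}

\section{Lower bounds}\label{SE:Lower}

Let $a_*=9/20$, and fix $\bar a\in(a_*,a_M)$. Denote by $\Delta(\bar a)$ the set of orbits with $R\le r_p\le a\le\bar a$. These orbits are inner. On $\Delta(\bar a)$ the vectors $\bP$ and $\bS$ are independent, so $\mathcal H(o)$ is the unit ball of a norm $|\cdot|_o$ that is continuous in $o$. The {\it length} of a Lipschitz curve $\gamma$ in $\Delta(\bar a)$ is $\int|\dot\gamma|_\gamma\,dt$.

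Let $J_R$ be the value of $J$ on the circular orbit of radius $R$. The orbits with $r_p=R$ lie on the increasing graph
$$E=E_R(J):=\tfrac12\big(R+\sqrt{2J+U(R)}\big)^2-1/R,\qquad J\ge J_R,$$
which is tangent to $\bP$. With $\bar E=-1/(2\bar a)$, there holds
$$\Delta(\bar a)=\big\{J\ge J_R,\ \ E_R(J)\le E\le\min\{E_c(J),\bar E\}\big\}.$$

\subsection{Projection of trajectories}

A spacecraft may temporarily follow an ellipse that is retrograde or that meets the Earth. The next proposition covers these states as well.

\begin{proposition}\label{PR:projection}
There is a compact set $\Omega\supset\widehat{\Delta(\bar a)}$ of states, on which $R\le\|\q\|<1$ and $E<-1/(1+R)$, with the following property. For every $\varepsilon>0$ and all small $\mu$, there is a continuous map $\Pi=(\hat E,\hat J):\Omega\to\mathbb R^2$ such that
\begin{description}
\item $1)$ $\|\Pi(\x)-o\|\le\varepsilon$ if the orbit $o$ of $\x$ is in $\Delta(\bar a)$;
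\item $2)$ if $\hat E(\x)\le\bar E$, then $\Pi(\x)\in\Delta(\bar a)$, and an admissible trajectory through $\x$ stays in $\Omega$ at all nearby times; and
\item $3)$ along an admissible trajectory in $\Omega\cap\{\hat E\le\bar E\}$, the curve $\gamma=\Pi(\x(\cdot))$ is Lipschitz and $|\dot\gamma|_\gamma\le(1+\varepsilon)\|\u\|+Cd_\mu$, with $C$ independent of $\mu$.
\end{description}
\end{proposition}
\begin{proof}
Choose $a'\in(\bar a,a_M)$. Let $E',J',h'$ belong to the orbit with $a=a'$ and $r_p=R$, whose apogee is $r'=2a'-R<1$. Since $h'<\sqrt{2R}<1$, we can take $a'$ so close to $a_M$ that $h'\le r'^2$. Fix $r''\in(r',1)$ and put
$$\Omega=\{R\le\|\q\|\le r'',\ \ E\le E',\ \ J\le J'\}.$$
Then $r=\|\q\|\le r'$ on $\Omega$. Indeed, suppose that $r>r'$. If $h\ge h'$, the first form of Eq.~(\ref{EQ:range}) remains true with $(E',h')$ in place of $(E,h)$. If $h\le h'\le r^2$, the second form remains true with $(J',h')$. In both cases $r\le r'$, a contradiction.

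Let $K$ be a compact neighbourhood of $\Delta(a')$ in the set of inner orbits. Let $\E$ be given by Proposition~\ref{PR:integral}, with an accuracy $\varepsilon'$ much smaller than $\varepsilon$. Define
$$\hat J=\max\{J_\mu,J_R\},\qquad \hat E=\max\big\{E_R(\hat J),\ \min\{\E,E_c(\hat J)\}\big\},$$
with $\hat E=E_R(\hat J)$ outside $\widehat K$. On the compact set $\Omega\setminus{\rm int}\,\widehat K$, the continuous function $\min\{J-J_R,\ E-E_R(\max\{J,J_R\})\}$ is negative. Moreover, $E_R(J_R)=E_c(J_R)$. Hence, for small $\varepsilon'$ and $\mu$, we have $\hat E=E_R(\hat J)$ near that set. Thus $\Pi$ is continuous, and Lipschitz along trajectories. Statement 1) is clear.

If $\hat E\le\bar E$, then $\Pi\in\Delta(\bar a)$ by construction. Also $E\le\hat E+\varepsilon'+o(1)$ and $J\le\hat J+O(\mu)$. Hence $E<E'$ and $J<J'$, while $\|\q\|\le r'<r''$. This proves 2).

At almost every time, the derivative of a maximum or a minimum of Lipschitz functions is that of any active branch. Where $J_\mu\le J_R$, the point $\Pi$ is constant. Elsewhere there are three cases.
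\begin{itemize}
\item If $\hat E=\E$, then $\gamma$ is within $\varepsilon'+o(1)$ of the current orbit, and 3) follows from Eq.~(\ref{EQ:integral}) and the continuity of the norm.
\item If $\hat E=E_c(J_\mu)$, then $\gamma$ is again within $\varepsilon'+o(1)$ of the current orbit. Here $\dot\gamma=(\v\cdot\u)\bP(\gamma)/M(\gamma)$ and $\|\v\|\le(1+\varepsilon)M(\gamma)$.
\item If $\hat E=E_R(J_\mu)$, then $\dot\gamma$ has the same expression. Since $R<\|\q\|<1$, Eq.~(\ref{EQ:Jacobi}) gives $\|\v\|^2\le2J+U(R)=M(\gamma)^2+O(\mu)$.
\end{itemize}
This proves 3).
\end{proof}

\subsection{Shortest curves}

\begin{lemma}\label{LE:length}
Let $\gamma$ be a Lipschitz curve in $\Delta(\bar a)$ from $o$ to $o'$, and let $a,a'$ be the semi-major axes of its ends.
\begin{description}
\item $1)$ If the semi-major axis is at most $a_*$ along $\gamma$, then the length of $\gamma$ is at least $D(o,o')$.
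\item $2)$ If $a\le3/10$ and $a'\ge a_*$, then the length of $\gamma$ is at least $\Lambda(o,a')$.
\end{description}
\end{lemma}
\begin{proof}
Consider first orbits with $a\le a_*$. As $a_*^{3/2}<1/3$, we have $v_p\ge a^{-1/2}>3a$, and hence $M>2a=r_a+r_p$. In the identity
\begin{equation}\label{EQ:A}
\bA=\frac{r_p}{r_a}\,\bP-\frac{r_a-r_p}{r_a}\,\frac{r_a+r_p}{M}\,\bS ,
\end{equation}
the absolute values of the coefficients therefore add up to at most one, and to less than one if $e>0$. So $\mathcal H$ is the convex hull of $\pm\bP,\pm\bS$.

In the coordinates $(a,r)=(a,r_p)$, one has $\bP=\alpha^{-1}\partial_a$ and $\bS=-b^{-1}\partial_r$, where $\alpha=\partial_ap=1/(2a^2p)$. Write $b=(p^2-1/r)/(p(p-r))$, $e=rp^2-1$, and $y=p/r>3$. Differentiation gives
$$\partial_r\alpha=\frac{\alpha}{r^2p^2},\qquad \partial_ab=\frac{\alpha}{r^2p^2}\,\frac{2y-2-e}{(y-1)^2},\qquad\text{so that}\qquad 0\le\partial_ab\le\partial_r\alpha .$$
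For $\rho\ge R$, consider on $\{\rho\le r_p\le a\le a_*\}$ the two functions $\Phi_\pm=p(a,\rho)\pm\sigma(\cdot,\rho)$. They satisfy $d\Phi_\pm(\bS)=\mp1$ and
$$|d\Phi_\pm(\bP)|=\frac1{\alpha(a,r)}\Big|\alpha(a,\rho)\pm\int_\rho^r\partial_ab(a,s)\,ds\Big|\le1 .$$
These derivatives extend continuously to the boundary of the region, which lies between two $C^1$ graphs in the $(E,J)$-plane. Hence the variation of $\Phi_\pm$ along a Lipschitz curve in this region is at most its length.

To prove 1), we may assume that $a\le a'$. Let $\rho$ be the least value of $r_p$ on $\gamma$. At a point where it is attained, $\Phi_+=\Phi_-$. Using $\Phi_-$ before this point and $\Phi_+$ after it shows that the length is at least
\begin{equation}\label{EQ:Ushape}
\sigma(o,\rho)+p(a',\rho)-p(a,\rho)+\sigma(o',\rho)\ge D(o,o').
\end{equation}

To prove 2), stop $\gamma$ when the semi-major axis first equals $a_*$. By Eq.~(\ref{EQ:Ushape}), this part has length at least $F(\rho)=\sigma(o,\rho)+p_*-p$ for some $\rho$ between $R$ and the perigee radius of $o$, where $p=p(a,\rho)$ and $p_*=p(a_*,\rho)$. Put $e=1-\rho/a$. Using $p^2\le p_*^2\le2/\rho$ and $1/a-1/a_*\ge10/9$, we find
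$$F'(\rho)=\frac{1/a-1/a_*}{\rho^2\,p\,p_*(p+p_*)}-\frac{e}{\rho\,p\,(p-\rho)}\ge\frac1{\rho p}\Big(\frac5{18}-\frac e{p-\rho}\Big).$$
Now $\rho/p\le a^{3/2}<1/6$ and $e^2/p^2=ae^2(1-e)/(1+e)\le a/8<1/25$. Thus $e/(p-\rho)<6/25<5/18$, and $F(\rho)\ge F(R)=\Lambda(o,a_*)$.

On all of $\Delta(\bar a)$, the function $p(a,R)$ has derivative $1/p(a,R)$ with respect to $E$, and vectors of $\mathcal H$ have first component at most $v_p\le p(a,R)$ in absolute value. So the rest of $\gamma$ has length at least $p(a',R)-p(a_*,R)$, which proves 2).
\end{proof}

\subsection{Lower bound for Problem I}

Taking $r=R$ in Eq.~(\ref{EQ:D}) shows that
\begin{equation}\label{EQ:detour}
D(o_0,o_1)<\Lambda(o_0,a_*)+\Lambda(o_1,a_*).
\end{equation}

\begin{proposition}\label{PR:lowerI}
Under Assumption~\ref{AS:short}, $\liminf_{\mu\to0}\mathcal V^{\rm I}_\mu\ge D(o_0,o_1)$.
\end{proposition}
\begin{proof}
Follow $\gamma=\Pi(\x(\cdot))$ along a transfer. The points $\Pi(\x_i)$ can be joined to $o_i$ in $\Delta(\bar a)$ by curves of length $O(\varepsilon)$. If the semi-major axis of $\gamma$ never reaches $a_*$, the whole transfer lies in $\Omega$, by Proposition~\ref{PR:projection}. The length of $\gamma$ is then at least $D(o_0,o_1)-O(\varepsilon)$, by Lemma~\ref{LE:length}.

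Otherwise, let $t'$ be the first time at which it reaches $a_*$. Following the transfer backward from $\x_1$, the projection reaches $a_*$ at a time $t''\ge t'$. The two end pieces have total length at least $\Lambda(o_0,a_*)+\Lambda(o_1,a_*)-O(\varepsilon)$, whatever happens between $t'$ and $t''$.

In both cases, Proposition~\ref{PR:projection} and Eq.~(\ref{EQ:detour}) give
$$(1+\varepsilon)\int\|\u\|dt+C\mu\ge D(o_0,o_1)-O(\varepsilon).$$
Let $\mu\to0$ and then $\varepsilon\to0$.
\end{proof}

\subsection{Lower bound for Problem II}

Put $Y(E)=\sqrt{\max\{2E+2,0\}}$ and $s(J)=\sqrt{\max\{2J+3,0\}}$. At $\q=\1_X$, these are $\|\V\|$ and $\|\v\|$. Whenever $Y>0$, there holds
\begin{equation}\label{EQ:hY}
2h=Y^2+1-(2J+3).
\end{equation}

\begin{lemma}\label{LE:speed}
Let $0<s<s_*$. A state with $|Y(E)-1|\le s$ and $2J+3\le s^2$ has $\|\v\|\le s\Gamma(s)$.
\end{lemma}
\begin{proof}
By Eq.~(\ref{EQ:hY}), $h\ge h':=(Y^2+1-s^2)/2\in[1-s,1+s]$. So Eq.~(\ref{EQ:range}) holds with $(E,h')$ in place of $(E,h)$, that is,
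$$(h'/r-r)^2\le s^2-3+U(r).$$
If $r>\varrho(s)$, then $r^2\ge1+s$, and this inequality remains true with $1+s$ in place of $h'$. This forces $r\in[1,\varrho(s)]$, a contradiction. If $r<\varrho(-s)$, then $r^2\le1-s$, and replacing $h'$ by $1-s$ gives a contradiction in the same way. Thus $\varrho(-s)\le r\le\varrho(s)$. By the convexity of $U$ and Eqs.~(\ref{EQ:Jacobi}) and (\ref{EQ:Gamma}),
$$\|\v\|^2\le s^2-3+\max_\pm U(\varrho(\pm s))=s^2\max_\pm\Gamma(\pm s)^2=s^2\Gamma(s)^2. \qedhere$$
\end{proof}

\begin{proposition}\label{PR:lowerII}
Under Assumption~\ref{AS:short}, $\liminf_{\mu\to0}\mathcal V^{\rm II}_\mu\ge D_M(o_0)$.
\end{proposition}
\begin{proof}
Fix a small $\delta>0$. Let $\mathcal B$ be a closed ball of positions centred at $\1_X$, independent of $\mu$, that contains no position of $\Omega$. We take it so small that
\begin{equation}\label{EQ:ball}
U(\|\q\|)\le3+\delta^2,\qquad |Y(E)-1|\le s(J)+\delta/4\qquad\text{for }\q\in\mathcal B .
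\end{equation}
This is possible because $|\,\|\V\|-1|\le\|\v\|$ at $\q=\1_X$. We cut an arbitrary transfer into three parts. The terms $o(1)$ below are uniform over transfers as $\mu\to0$.

{\it Departure.} The transfer has to leave $\Omega$. By Proposition~\ref{PR:projection}, there is a first time $t_1$ at which $\hat E=\bar E$, and the state is in $\Omega$ up to $t_1$. By that proposition and Lemma~\ref{LE:length}, the cost on $[0,t_1]$ is at least $\Lambda(o_0,\bar a)-o(1)$, since $\varepsilon$ is arbitrary.

{\it Capture.} On $\partial\mathcal B$, Eq.~(\ref{EQ:Jacobi}) gives $2J_\mu+3\ge-\delta^2-O(\mu)$. On $\mathcal M$, one has $2J_\mu+3\to-w^2/2$. So there is a time $t_2>t_1$, after the last visit to $\partial\mathcal B$, at which $2J_\mu+3=-2\delta^2$. For admissible states with $\q\in\mathcal B$, we have $2\mu W\le w^2+o(1)$, and therefore
\begin{equation}\label{EQ:moonspeed}
\|\v\|^2<2J_\mu+3+w^2+2\delta^2 .
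\end{equation}
By Eq.~(\ref{EQ:Jacobi}), the square root of the right side varies at a rate at most $\|\u\|$. The cost after $t_2$ is thus at least $w-\sqrt{w^2/2+2\delta^2}-o(1)$.

{\it The middle part.} Let $K$ be the set of pairs $(E,J)$ of states with
$$s(J)+\delta/2\le|Y(E)-1|\le s_*-\delta/2 .$$
On $K$, Eq.~(\ref{EQ:hY}) gives $2(h-Y)=(Y-1)^2-(2J+3)\ge\delta^2/4$. Hence Eq.~(\ref{EQ:range}) fails at $r=1$, and $K$ is a compact set of inner and outer orbits. Moreover, $v_p=(1+e)/h\le2/Y$ on $K$. Let $\E$ be given by Proposition~\ref{PR:integral}, with an accuracy much smaller than $\delta$, and put $\E=E$ outside $\widehat K$. Define on all admissible states
$$\nu=\min\Big\{s_*-2\delta,\ \max\big\{\delta,\ s(J_\mu),\ |Y(\E)-1|-\delta\big\}\Big\},$$
where the third entry of the maximum is omitted if $\q\in\mathcal B$.

Outside $\mathcal B$, we have $\nu=s_*-2\delta$ when $|Y(E)-1|\ge s_*-2\delta/3$. At the other states outside $\mathcal B$, the position is bounded, so $J_\mu=J+O(\mu)$. The third entry is smaller than the second when $|Y(E)-1|\le s(J)+2\delta/3$ at such a state, and also near $\partial\mathcal B$ by Eq.~(\ref{EQ:ball}). Thus the changes of definition on $\partial\widehat K$ and on $\partial\mathcal B$ do not affect $\nu$, which is Lipschitz along the transfer.

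We claim that, almost everywhere on $\{\delta<\nu<s_*-2\delta\}$,
\begin{equation}\label{EQ:nu}
\frac{\nu\,|\dot\nu|}{\Theta(\nu+2\delta)}\le\|\u\|+d_\mu .
\end{equation}
If the third entry is active, the state is in the interior of $\widehat K$. Since $Y'=1/Y$ and $v_p/Y\le2/(1-s_*)^2<6$, Eq.~(\ref{EQ:integral}) gives $|\dot\nu|\le6\|\u\|+2d_\mu$. As $\Theta(\nu+2\delta)\ge7\nu$, the claim holds in this case. If the second entry is active, then $\nu\dot\nu=\v\cdot\u$, and it suffices to show that $\|\v\|\le\Theta(\nu+2\delta)$. In $\mathcal B$ this follows from Eq.~(\ref{EQ:moonspeed}). Outside $\mathcal B$, we have $|Y(E)-1|\le\nu+2\delta$ and $2J+3\le(\nu+2\delta)^2$, so it follows from Lemma~\ref{LE:speed}. This proves Eq.~(\ref{EQ:nu}).

At $t_1$ we have $E<-1/(1+R)\le-6/7$. Hence $1-Y(E)>1-\sqrt{2/7}>s_*$, and $\nu=s_*-2\delta$. At $t_2$ we have $\nu=\delta$. By Eq.~(\ref{EQ:nu}), the cost on $[t_1,t_2]$ is at least
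$$\int_\delta^{s_*-2\delta}\frac{s\,ds}{\Theta(s+2\delta)}-\mu .$$

Add the three bounds and let $\mu\to0$. Then let $\delta\to0$, using dominated convergence, and finally let $\bar a\to a_M$.
\end{proof}

\subsection{The limit of the minimum cost}

Combining Propositions~\ref{PR:upper}, \ref{PR:lowerI} and \ref{PR:lowerII} yields the main result.

\begin{theorem}\label{TH:main}
Let $0<R\le1/6$, and let $\x_0,\x_1$ be planar states on direct ellipses with $r_p>R$ and $a\le3/10$. Assume that $\mu t_f\to\infty$. In the planar problem $t_f=\infty$ is allowed. In the spatial problem, assume also that $t_f\le\mu^{-N}$ for some fixed $N$.
\begin{description}
\item $1)$ For every fixed thrust bound $\tau\in(0,\infty]$ and every lunar radius $R_2\to0$,
$$\lim_{\mu\to0}\mathcal V_\mu^{\rm I}=D(o_0,o_1).$$
\item $2)$ If $\tau=\infty$, $\sqrt{2\mu/R_2}\to w\in(0,\infty)$, $r_m>R_2$ and $r_m/R_2\to1$, then
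$$\lim_{\mu\to0}\mathcal V_\mu^{\rm II}=D_M(o_0).$$
\end{description}
\end{theorem}

\begin{corollary}\label{CO:Hohmann}
Let $o_0$ and $o_1$ be circular, with $R<a_0<a_1\le3/10$. Let $D_2$ be the time-free optimum of the planar two-body problem, that is, the smaller of the Hohmann and bi-parabolic costs~\cite{Marec}. Then $D(o_0,o_1)<D_2$. Moreover, if $\mu t_f\to0$ in the planar problem, then $\liminf_{\mu\to0}\mathcal V^{\rm I}_\mu>D(o_0,o_1)$.
\end{corollary}
\begin{proof}
Parameterized by its cost, the Hohmann transfer is a curve in $\Delta(\bar a)\cap\{a\le a_*\}$ whose velocity is first $\bP$ and then $\bA$. By Eq.~(\ref{EQ:A}), its length is strictly smaller than its cost. So Lemma~\ref{LE:length} shows that $D(o_0,o_1)$ is smaller than the Hohmann cost. By the same lemma, $\Lambda(o_i,a_*)$ is at most the cost of the perigee burn from $o_i$ to $a=a_*$, which is smaller than the cost of the escape burn. By Eq.~(\ref{EQ:detour}), $D(o_0,o_1)$ is smaller than the bi-parabolic cost.

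Now let $\mu t_f\to0$, and return to the two cases in the proof of Proposition~\ref{PR:lowerI}. In the first, the transfer lies in $\Omega$, where $\nabla W$ is bounded. It is a two-body transfer with the control $\u+\mu\nabla W$, so its cost is at least $D_2-O(\mu t_f)$. In the second, its cost is at least $\Lambda(o_0,a_*)+\Lambda(o_1,a_*)-o(1)$. Both limits exceed $D(o_0,o_1)$.
\end{proof}

\noindent In particular, the time-free minimum cost of the planar problem is discontinuous at $\mu=0$.

\begin{remark}
The Jacobi-integral estimate used by Sweetser in Ref.~\cite{Sweetser} gives, for Problem~II and $\mu\to0$, the lower bound
$$\sqrt{U(R)-3}-\sqrt{2J(\x_0)+U(R)}+(1-1/\sqrt2)w .$$
Along the curve in Step~1 of Proposition~\ref{PR:upper}, $J$ increases beyond $-3/2$ at the rate $M\le\sqrt{2J+U(R)}$ per unit of cost. Hence $D_M(o_0)$ exceeds this bound by at least $\int_0^{s_*}s\,ds/\Theta(s)>0$. In the planar problem, the Jacobi-integral estimate is therefore not asymptotically sharp, even with unlimited time.
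\end{remark}

\section{Orbital transfer examples}\label{SE:Numerical}

To show the size of the effect, we evaluate the limit costs with a unit of length of $384{,}400$ km and a unit of speed of $1.018$ km/s. We take $R=6{,}578$ km, a low Earth orbit just above this radius, and a geosynchronous orbit of radius $42{,}165$ km in the plane of the primaries. We take $w=2.31$ km/s, the lunar escape speed at an altitude of $100$ km. The costs below are in km/s, and the second classical value is computed by patched conics.

\begin{center}
\begin{tabular}{lcc}
\hline
Transfer & Hohmann & Limit cost\\
\hline
Low Earth orbit to geosynchronous orbit & $3.93$ & $2.81$\\
Geosynchronous orbit to low lunar orbit & $1.80$ & $1.07$\\
\hline
\end{tabular}
\end{center}

In the first transfer, perigee burns of $2.786$ km/s produce the final semi-major axis, and the circularization in resonance costs $0.026$ km/s. In the second, the three terms of Eq.~(\ref{EQ:DM}) are $0.37$, $0.02$ and $0.68$ km/s.

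These numbers are limits as $\mu\to0$, and are not claimed as bounds for the physical value $\mu\approx0.012$. Resonances far from the Moon are very weak, so the constant $C$ in the duration $C/\mu$ is very large. The construction identifies the infimum and is not meant as a mission design.

\section{Conclusions}

In this paper, the global infimum of the $L^1$-cost in the CRTBP is computed in the limit of vanishing mass ratio, for transfers between direct coplanar Earth orbits with semi-major axes at most $3/10$ and, with unbounded thrust, from such an orbit to a grazing lunar orbit. The limit is reached by apsidal burns, thrusting in mean-motion resonances, and lunar flybys. No other trajectory does asymptotically better, over unlimited times in the planar problem and over polynomially long times in the spatial one. As a consequence, the two-body optimum between circular orbits in this range is not the limit of the three-body optimum when the time allowed is large compared with $1/\mu$.

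The rate of convergence, inclined end orbits, and the upper bound for Problem~II with bounded thrust are not treated. The spatial problem with unlimited time also remains open: the upper bounds still hold there, but KAM tori no longer separate the energy levels, and Arnold diffusion may lower the cost further.

\end{document}
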